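\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\nA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\sep}{\vec{\alpha}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Approximation and Concentration Bounds\\ under $\alpha$-Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lampert, Ralaivola and Zimin measure the dependence inside an unordered set of random variables by its $\alpha$-separation. They use it to approximate the set by independent variables and to bound the deviations of its mean. In both results the error grows linearly with the number of variables. We remove this growth and find the optimal form of both results. The approximation error has two regimes, and one coupling attains the optimal order in both. The concentration bound has asymptotically exact constants. We then weaken the hypothesis so that it involves only $m$ variables at a time. Under this hypothesis we determine the worst-case deviation, up to absolute constants, as a function of $m$, the sample size, the cover size, the strength of dependence and the confidence level.

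\medskip\noindent\emph{Keywords:} concentration inequalities, coupling, strong mixing, limited independence.
\end{abstract}

\section{Introduction}

Let $\nA=\{X_1,\dots,X_n\}$ be a set of random variables, and let
\[
Z=\frac1n\sum_{i=1}^n (X_i-\E X_i)
\]
be the deviation of their mean. In this introduction all $X_i$ take values in $[0,1]$. Under independence, Hoeffding \cite{Hoe} proved that $\Pp[Z>t]\le\exp(-2nt^2)$. Janson \cite{Jan} showed that if $\nA$ has a fractional cover of weight $\chi$ by independent subsets, then the same holds with $n/\chi$ in place of $n$.

Exact independence of subsets is often unavailable. Lampert, Ralaivola and Zimin \cite{LRZ} therefore introduced the $\alpha$-separation $\sep$ of a set, an average of strong mixing coefficients. Their Approximation Theorem couples any $k$ variables with independent variables $X_i^\star$ that have the same marginals, so that
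\begin{equation}\label{eq:oldapprox}
\Pp\Big[\frac1k\sum_{i=1}^k|X_i-X_i^\star|>\lambda\Big]\le\frac{18\,k\,\sep}{\sqrt\lambda}.
\end{equation}
If $\nA$ splits into $\chi$ sets of separation at most $\gamma$, they deduce that, for $0<\lambda<t$,
\begin{equation}\label{eq:oldconc}
\Pp[Z>t]\le\exp\Big(-\frac{2n(t-\lambda)^2}{\chi}\Big)+\frac{18\,n\gamma}{\sqrt\lambda}.
\end{equation}
For fractional covers their exponent is four times smaller. These bounds have two limitations. They are vacuous unless the separation is below the reciprocal of the number of variables. They also require control of the dependence between one variable and a very large group of others. We remove both limitations.

Our first result, Theorem~\ref{thm:approx}, replaces the right-hand side of \eqref{eq:oldapprox} by
\begin{equation}\label{eq:newapprox}
8\,\sep\,\min\Big\{\frac1\lambda,\sqrt{\frac k\lambda}\Big\}.
\end{equation}
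This is smaller by a factor of at least $\frac94\sqrt k$, and it stays bounded as $k\to\infty$. Both regimes have the optimal order.

Theorem~\ref{thm:conc} replaces \eqref{eq:oldconc}, for ordinary and fractional covers alike. It says that with probability at least $1-\delta$,
\begin{equation}\label{eq:newconc}
Z\le\sqrt{\frac{\chi\log(1/\delta)}{2n}}+\frac\gamma\delta .
\end{equation}
The two constants are asymptotically exact at the same time. Moreover, knowing the cover sizes for all thresholds $\gamma$ improves on the best single threshold by at most an absolute factor.

Theorem~\ref{thm:local} assumes only that the dependence is small among any $m$ variables of a set in the cover. The deviation at confidence $1-\delta$ is then at most a constant times
\begin{equation}\label{eq:R}
R_m=\frac\gamma\delta+\min_{\substack{2\le p\le m\\ p\text{ even}}}
\bigg\{\sqrt{\frac{p\chi}{n}}\;\delta^{-1/p}
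+\Big(\frac\gamma\delta\Big)^{1/p}\Big(\frac pm\Big)^{\frac{p-1}{2p}}\bigg\}.
\end{equation}
We show that $\min\{1,R_m\}$ is the true worst-case order for all $n,\chi,\gamma,m$ and all $\delta\le1/11$.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:approx} proves the Approximation Theorem, and Section~\ref{sec:conc} contains the concentration results and the lower bounds. Sections~\ref{sec:other} and~\ref{sec:app} treat suprema of Lipschitz functions and the independent cascade model. The lower bounds and two lemmas are proved in the appendix.

\section{Related work}\label{sec:related}

Three lines of research are close to this paper: couplings under strong mixing, bounds based on covers, and limited independence.

The proof of \eqref{eq:oldapprox} iterates a coupling of Bradley \cite{Bra}, which rests on Khintchine's inequality and is built for one fixed $\lambda$. Rio's quantile coupling \cite[Chapter 5]{Rio} controls the expected distance instead; see also \cite{DPR}. Part (b) of Theorem~\ref{thm:approx} is Rio's coupling applied repeatedly, and we claim no novelty for it. For time-ordered sequences, additive terms of order $\alpha/t$ already appear in Rio's Fuk--Nagaev inequality \cite[Chapter 6]{Rio}. Neither coupling lemma gives the order $\sep\sqrt{k/\lambda}$ in \eqref{eq:newapprox}. We obtain it by using Bradley's estimate on all scales of a dyadic matching, a construction familiar from optimal transport \cite{DSS}.

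The use of fractional covers is due to Janson \cite{Jan}; see \cite{ZA} for a survey. After \cite{LRZ}, Ab\'el\`es, Clerico and Neu \cite{ACN} obtained Janson's exponent for weakly dependent variables on a graph, with an error that does not grow with $n$. They assume an almost sure bound on conditional means, which small $\alpha$-coefficients do not provide. To combine the sets of a cover we condition on the event of a large deviation. This is the known subadditivity of the expected shortfall; compare \cite{Pin,LT}.

Tail bounds for exactly $m$-wise independent variables go back to \cite{SSS,BR}, and Gradwohl and Yehudayoff \cite{GY} combined them with colorings. Their sharpness is studied in \cite{BS,Sko}. These results concern the case $\gamma=0$ of \eqref{eq:R}. Under approximate $m$-wise independence, the usual argument expands the $p$-th moment and bounds each term separately, as in \cite[Appendix A]{CC}. It leads to a term of order $(\gamma/\delta)^{1/p}$, which does not improve when $m$ exceeds $p$. To our knowledge, the optimal dependence on $m$ in \eqref{eq:R} is new even for fair bits and $\chi=1$. Our lower bound uses duality and hypercontractivity to cancel low-order Fourier coefficients, an idea of O'Donnell and Zhao \cite{OZ}.

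\section{Approximation Theorem}\label{sec:approx}

We first recall the dependence measures. For random vectors $X$ and $Y$, let
\[
\alpha(X|Y)=\sup_{A,B}\big|\Pp[X\in A,Y\in B]-\Pp[X\in A]\,\Pp[Y\in B]\big|,
\]
where $A$ and $B$ range over Borel sets. The coefficient is zero if $Y$ is the empty vector.

\begin{definition}[$\alpha$-separation \cite{LRZ}]
For $\nA=\{X_1,\dots,X_k\}$, let
\[
\sep(\nA)=\min_\pi\frac1k\sum_{i=1}^k\alpha\big(X_{\pi(i)}\,\big|\,X_{\pi(1)},\dots,X_{\pi(i-1)}\big),
\]
where $\pi$ ranges over the permutations of $[k]=\{1,\dots,k\}$.
\end{definition}

In \cite{LRZ} each variable is compared with its successors, which gives the same minimum. An \emph{independent version} of $\nA$ is a family of independent variables $X_1^\star,\dots,X_k^\star$, defined on an extension of the probability space, such that $X_i^\star$ has the law of $X_i$.

\begin{theorem}[Approximation Theorem]\label{thm:approx}
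Let $\nA=\{X_1,\dots,X_k\}$ with $a_i\le X_i\le b_i$, and let $r=\max_i(b_i-a_i)>0$.
\begin{enumerate}
\item[(a)] There is one independent version such that, for all $\lambda>0$,
\[
\Pp\Big[\frac1k\sum_{i=1}^k|X_i-X_i^\star|>\lambda\Big]\le8\,\sep(\nA)\min\Big\{\frac r\lambda,\sqrt{\frac{kr}\lambda}\Big\}.
\]
\item[(b)] For every numbering of the variables there is an independent version with
\[
\E|X_i-X_i^\star|\le2r\,\alpha(X_i|X_1,\dots,X_{i-1})\qquad\text{for all }i.
\]
For an optimal numbering, this version makes the probability in (a) at most $2r\sep(\nA)/\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
After shifting and scaling, $0\le X_i\le1$ and $r=1$. Put $\alpha_i=\alpha(X_i|X_1,\dots,X_{i-1})$. Let $\mu_i$ be the law of $X_i$, let $\nu_i$ be its conditional law given $X_1,\dots,X_{i-1}$, and let $\Delta_i=\nu_i-\mu_i$. For a Borel set $A$, the random variable $\Delta_i(A)$ has mean zero. With $E=\{\Delta_i(A)>0\}$ this gives
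\begin{equation}\label{eq:basic}
\E|\Delta_i(A)|=2\big(\Pp[\{X_i\in A\}\cap E]-\Pp[X_i\in A]\,\Pp[E]\big)\le2\alpha_i .
\end{equation}

Suppose that $\kappa_i$ is a coupling of $\nu_i$ and $\mu_i$ that depends measurably on $X_1,\dots,X_{i-1}$. Take independent uniform variables $U_1,\dots,U_k$, independent of $\nA$. Use $U_i$ to draw $X_i^\star$ from the conditional law, under $\kappa_i$, of the second coordinate given that the first is $X_i$. Conditionally on $(X_j,U_j)_{j<i}$, the pair $(X_i,X_i^\star)$ has law $\kappa_i$. Hence $X_i^\star$ has law $\mu_i$ and is independent of $X_1^\star,\dots,X_{i-1}^\star$. Every choice of the $\kappa_i$ thus yields an independent version.

For (b), let $\kappa_i$ be the quantile coupling. Then \eqref{eq:basic} gives
\[
\E|X_i-X_i^\star|=\int_0^1\E|\Delta_i([0,x])|\,dx\le2\alpha_i .
\]
The last claim of (b) is Markov's inequality.

For (a), use an optimal numbering. If $\alpha_i=0$, take $X_i^\star=X_i$. Otherwise choose an integer $L\ge0$ with $\sqrt{8\cdot2^L}\,\alpha_i\ge1$. Let $\mathcal D_l$ be the partition of $[0,1]$ into $2^l$ dyadic intervals. We build $\kappa_i$ in steps $l=L,L-1,\dots,0$. At step $l$, for each $C\in\mathcal D_l$, let $\nu'$ and $\mu'$ be the restrictions to $C$ of the parts of $\nu_i$ and $\mu_i$ that are still unmatched. We add to $\kappa_i$ the measure
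\[
\frac{\nu'\otimes\mu'}{\max\{\nu'(C),\mu'(C)\}},
\]
understood as zero if the denominator vanishes. This exhausts one of $\nu'$ and $\mu'$. Every pair matched so far lies within one cell of $\mathcal D_l$. The mass left unmatched after step $l$ is therefore $\frac12\sum_{C\in\mathcal D_l}|\Delta_i(C)|$. It vanishes for $l=0$, so $\kappa_i$ is a coupling, and
\[
\Pp\big[|X_i-X_i^\star|>2^{-l}\big]\le\frac12\,\E\sum_{C\in\mathcal D_l}|\Delta_i(C)| .
\]

We bound the right-hand side as in \cite{Bra}. Let $\varepsilon_C$ be independent fair signs. Khintchine's inequality with Szarek's constant \cite{Sza} states that $\|v\|_2\le\sqrt2\,\E|\sum_C\varepsilon_Cv_C|$ for every real vector $v$. With the Cauchy--Schwarz inequality,
\[
\sum_{C\in\mathcal D_l}|\Delta_i(C)|\le\sqrt{2\cdot2^l}\;\E_\varepsilon\Big|\sum_C\varepsilon_C\Delta_i(C)\Big|
=2\sqrt{2\cdot2^l}\;\E_\varepsilon|\Delta_i(A_\varepsilon)|,
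\]
where $A_\varepsilon$ is the union of the cells with $\varepsilon_C=1$. By \eqref{eq:basic},
\[
\Pp\big[|X_i-X_i^\star|>2^{-l}\big]\le\sqrt{8\cdot2^l}\,\alpha_i
\]
for $l\le L$. For $l>L$ this holds by the choice of $L$. Given $x\in(0,1)$, choose $l$ with $2^{-l}\le x<2^{1-l}$. We obtain $\Pp[|X_i-X_i^\star|>x]\le4\alpha_i/\sqrt x$, and integration gives
\[
\E\min\{|X_i-X_i^\star|,s\}\le8\alpha_i\sqrt{\min\{s,1\}}\qquad(s>0).
\]
If nonnegative numbers have a sum above $s$, their truncations at $s$ have a sum of at least $s$. Markov's inequality now yields
\[
\Pp\Big[\sum_i|X_i-X_i^\star|>s\Big]\le\frac{8k\,\sep(\nA)\sqrt{\min\{s,1\}}}{s}.
\]
Setting $s=k\lambda$ proves (a).
\end{proof}

\section{Concentration results}\label{sec:conc}

From now on $\nA=\{X_1,\dots,X_n\}$. We identify a nonempty set $I\subseteq[n]$ with the family $X_I=(X_i)_{i\in I}$.

\subsection{Soft covers}

A \emph{fractional cover} is a finite family of sets $I_j\subseteq[n]$ with weights $w_j>0$ such that $\sum_{j:i\in I_j}w_j\ge1$ for all $i$. It is \emph{exact} if equality holds for all $i$.

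\begin{definition}\label{def:cover}
A fractional cover is a \emph{$(\chi,\gamma)$-cover} if
\[
\sum_jw_j\le\chi\qquad\text{and}\qquad\frac1n\sum_jw_j|I_j|\,\sep(I_j)\le\gamma .
\]
\end{definition}

Such a cover can always be made exact. To do so, delete each over-covered index from some of its sets, first splitting the weight of a set between two copies if necessary. Neither sum increases, because $|I|\,\sep(I)$ is nondecreasing under inclusion.

In \cite{LRZ}, a set is called \emph{$\gamma$-independent} if $\sep(I)\le\gamma$, and a cover by such sets is called \emph{soft}. The proofs there take soft covers to be exact, since they use $\sum_jw_j|I_j|=n$. An exact soft cover of weight $\chi$ is a $(\chi,\gamma)$-cover. With this convention, our results apply to the cover numbers $\chi_\gamma(\nA)$ and $\chi_\gamma^\star(\nA)$ of \cite{LRZ}. A soft cover that is not exact is still a $(\chi,\chi\gamma)$-cover.

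\subsection{Local separation: $m$ variables at a time}

\begin{definition}
For an integer $m\ge2$, the \emph{$m$-local separation} of $X_1,\dots,X_k$ is
\[
\sep_m=\min_\pi\frac1k\sum_{i=1}^k\ \max_{\substack{J\subseteq\{\pi(1),\dots,\pi(i-1)\}\\|J|<m}}\alpha(X_{\pi(i)}|X_J).
\]
An \emph{$m$-local $(\chi,\gamma)$-cover} is defined as in Definition~\ref{def:cover}, with $\sep_m$ in place of $\sep$.
\end{definition}

We have $\sep_m\le\sep$, with equality for $m\ge k$. Also, $\sep_m=0$ exactly when the variables are $m$-wise independent. Local covers can be made exact in the same way as above.

\subsection{The concentration}

\begin{theorem}\label{thm:conc}
Let $a_i\le X_i\le b_i$, $r=\max_i(b_i-a_i)>0$ and $V=\sum_i(b_i-a_i)^2$. If $\nA$ has a $(\chi,\gamma)$-cover, then for all $\delta\in(0,1)$,
\[
\Pp\bigg[Z>\sqrt{\frac{\chi V\log(1/\delta)}{2n^2}}+\frac{r\gamma}\delta\bigg]<\delta .
\]
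Consequently, for $0<\lambda<t$,
\[
\Pp[Z>t]\le\max\bigg\{\exp\Big(-\frac{2n^2(t-\lambda)^2}{\chi V}\Big),\ \frac{r\gamma}\lambda\bigg\}.
\]
\end{theorem}

The same bounds hold for $-Z$. For $\gamma=0$ they give Janson's inequality with its original constant.

\begin{theorem}\label{thm:local}
Let $0\le X_i\le1$, and suppose that $\nA$ has an $m$-local $(\chi,\gamma)$-cover. Then for all $\delta\in(0,1)$, with $R_m$ as in \eqref{eq:R},
\[
\Pp\big[|Z|>138\,R_m\big]<\delta .
\]
\end{theorem}

To compare the two theorems, let $\delta\le1/11$, and suppose that the right-hand side $T$ of \eqref{eq:newconc} is at most $1$. If $m\ge2\log(1/\delta)/T^2$, then the least even $p\ge\log(1/\delta)$ gives $R_m\le7T$. Up to a constant, \eqref{eq:newconc} therefore needs no assumption on groups of more than $\lceil2\log(1/\delta)/T^2\rceil$ variables. For smaller $m$, formula \eqref{eq:R} describes the loss.

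\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Take the cover to be exact. Apply Theorem~\ref{thm:approx}(b) to each $I_j$, with an optimal numbering and separate auxiliary randomness. Call the resulting versions $(X_{ij}^\star)_{i\in I_j}$, and put
\[
S_j^\star=\sum_{i\in I_j}(X_{ij}^\star-\E X_i),\qquad V_j=\sum_{i\in I_j}(b_i-a_i)^2,\qquad D=nZ-\sum_jw_jS_j^\star .
\]
By exactness, $D=\sum_jw_j\sum_{i\in I_j}(X_i-X_{ij}^\star)$. Thus $\E D=0$ and $\E|D|\le2rn\gamma$, so that $\E D_+\le rn\gamma$.

Let $E$ be any event with $\Pp[E]\ge\delta$. Then $\E[D|E]\le rn\gamma/\delta$. For $\theta>0$, Jensen's inequality and Hoeffding's lemma give
\[
\theta\,\E[S_j^\star|E]\le\log\E[e^{\theta S_j^\star}|E]\le\theta^2V_j/8+\log(1/\delta).
\]
Optimizing over $\theta$ yields $\E[S_j^\star|E]\le\sqrt{V_j\log(1/\delta)/2}$. By Cauchy--Schwarz, $\sum_jw_j\sqrt{V_j}\le\sqrt{\chi V}$. Hence $\E[Z|E]\le t_0$, where $t_0$ is the threshold in the first claim. If the event $\{Z>t_0\}$ had probability at least $\delta$, taking it as $E$ would give a contradiction.

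For the second claim, let $\delta$ be the displayed maximum. If $\delta<1$, then $t_0\le(t-\lambda)+\lambda=t$.
\end{proof}

Local separation does not allow us to couple a whole set. We instead couple $m$ variables at a time, which controls the expectation of certain polynomials of the mean. The next lemma supplies the derivative of a suitable polynomial. We write $\E_x$ for the expectation over independent signs $\xi_i\in\{\pm1\}$ with mean $x$.

\begin{lemma}\label{lem:test}
Let $2\le p\le m$ with $p$ even, let $d=p-1$, and let $h\ge16\sqrt{p/m}$. There is a function $g:\{\pm1\}^{m-1}\to[-\frac52,\frac52]$ such that $q(x)=\E_xg$ is odd and
\[
\frac12\min\Big\{1,\frac x{4h}\Big\}^d\le q(x)\le\frac52\Big(\frac{8x}h\Big)^d\qquad(0\le x\le1).
\]
\end{lemma}

The point is that $q$ vanishes to order $d$ at zero and is at least $1/2$ beyond $4h$, while the bound on $g$ does not depend on $d$. The proof is in the appendix.

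\begin{proof}[Proof of Theorem~\ref{thm:local}]
Fix an even $p\in[2,m]$ and put $d=p-1$. We first consider one set $I$ of size $k$. Order it optimally for $\sep_m(I)$, and let $\alpha_i$ be the summand belonging to $X_i$. Let $Y_i=X_i-\E X_i\in[-1,1]$, and let $Y_i^\circ$ be independent variables with the same marginals. Write $\bar Y$ and $\bar Y^\circ$ for the two averages over $I$.

Given $\tau>0$, apply Lemma~\ref{lem:test} with $h=\max\{\tau/4,16\sqrt{p/m}\}$. Averaging $g$ over permutations of its arguments does not change $q$. So we may assume that $g$ takes a value $g_j$ on all vectors with $j$ plus signs. For $\xi\in\{\pm1\}^m$ with $N$ plus signs, define
\[
G(\xi)=c+\frac2m\sum_{j=0}^{N-1}g_j,
\]
where $c$ is chosen so that $\E_0G=0$. By the derivative formula for Bernstein polynomials, $F(x)=\E_xG$ satisfies $F'=q$. Thus $F$ is even with $F(0)=0$. Since $\tau\le4h$, we have on $[-1,1]$
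\begin{equation}\label{eq:F}
\frac12\Big(\frac\tau{4h}\Big)^d(|x|-\tau)_+\le F(x)\le\frac5{2p}\Big(\frac8h\Big)^d|x|^p .
\end{equation}

Extend $G$ multilinearly to $[-1,1]^m$. Changing one sign changes $G$ by at most $5/m$, so the extension is $\frac5{2m}$-Lipschitz in each coordinate. By multilinearity,
\[
F(\bar Y)=G(\bar Y,\dots,\bar Y)=k^{-m}\sum_{i_1,\dots,i_m\in I}G(Y_{i_1},\dots,Y_{i_m}),
\]
and likewise for $\bar Y^\circ$. Each tuple contains at most $m$ distinct indices. Applying Theorem~\ref{thm:approx}(b) to these variables, in the order inherited from $I$, gives
\[
\big|\E G(Y_{i_1},\dots,Y_{i_m})-\E G(Y^\circ_{i_1},\dots,Y^\circ_{i_m})\big|\le\frac5m\sum_{l=1}^m\alpha_{i_l}.
\]
We average over the tuples and obtain
\begin{equation}\label{eq:compare}
\E F(\bar Y)\le\E F(\bar Y^\circ)+5\,\sep_m(I).
\end{equation}
Integrating Hoeffding's inequality shows that $\E|\bar Y^\circ|^p\le2(p/2)!\,(2k)^{-p/2}\le2(p/(4k))^{p/2}$. With \eqref{eq:F} and \eqref{eq:compare}, this gives
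\begin{align}
\E(|\bar Y|-\tau)_+
&\le\frac{10}p\Big(\frac{32}\tau\Big)^d\Big(\frac p{4k}\Big)^{p/2}+10\,\sep_m(I)\Big(\frac{4h}\tau\Big)^d\notag\\
&\le\tau\Big(\frac{16\sqrt{p/k}}\tau\Big)^p+10\,\sep_m(I)\max\Big\{1,\frac{64\sqrt{p/m}}\tau\Big\}^d.\label{eq:stoploss}
\end{align}
Now put
\[
b=\frac{\sep_m(I)}\delta,\qquad A=\sqrt{\frac pk}\,\delta^{-1/p},\qquad B=b^{1/p}\Big(\frac pm\Big)^{\frac d{2p}},\qquad\tau=16A+64B .
\]
The right-hand side of \eqref{eq:stoploss} is then at most $\delta(\tau+10b+10B)$. For every event $E$ with $\Pp[E]\ge\delta$, it follows that
\begin{equation}\label{eq:oneset}
\E\big[|\bar Y|\,\big|\,E\big]\le2\tau+10b+10B\le138(b+A+B).
\end{equation}

Finally, take an exact cover. The numbers $v_j=w_j|I_j|/n$ sum to one, and $Z$ is the average, with weights $v_j$, of the centered means of the sets $I_j$. By Jensen's inequality,
\[
\sum_jv_j|I_j|^{-1/2}\le\sqrt{\chi/n},\qquad\sum_jv_j\,\sep_m(I_j)^{1/p}\le\gamma^{1/p}.
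\]
Averaging \eqref{eq:oneset} and minimizing over $p$ gives $\E[|Z|\,|\,E]\le138R_m$. We conclude as in Theorem~\ref{thm:conc}.
\end{proof}

\subsection{Lower bounds}

Each of the three theorems has a matching lower bound. All variables in this subsection take values in $[0,1]$. For the first statement, let
\[
\Psi_k(\gamma,\lambda)=\sup_{\nA}\ \inf_{X^\star}\ \Pp\Big[\frac1k\sum_{i=1}^k|X_i-X_i^\star|>\lambda\Big].
\]
The supremum is over sets of $k$ variables with $\sep(\nA)\le\gamma$. The infimum is over all independent versions, which may depend on $\lambda$.

\begin{theorem}\label{thm:lowapprox}
For $k\ge2$, $\gamma\ge0$ and $0<\lambda\le1/4$,
\[
\frac1{16}\min\Big\{1,\frac\gamma\lambda,\gamma\sqrt{\frac k\lambda}\Big\}\le\Psi_k(\gamma,\lambda)\le8\min\Big\{1,\frac\gamma\lambda,\gamma\sqrt{\frac k\lambda}\Big\}.
\]
Moreover, $\lim_{k\to\infty}\Psi_k(\gamma,\lambda)=\min\{1,2\gamma/\lambda\}$ for fixed $\gamma$ and fixed $\lambda\in(0,1/2)$.
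\end{theorem}

Theorem~\ref{thm:conc} uses a single threshold $\gamma$. The next result shows that its constants are exact, and that the cover sizes at the other thresholds cannot improve its order.

\begin{theorem}\label{thm:lowconc}
Let $0<\delta\le1/11$, and write $T(\chi,\gamma)=\min\{1,\sqrt{\chi\log(1/\delta)/(2n)}+\gamma/\delta\}$.
\begin{enumerate}
\item[(a)] Let $n,\delta,\gamma$ and the integer $\chi\ge1$ vary so that $\delta\to0$ and $\chi\log(1/\delta)/n\to0$. There are sets of $n$ variables that split into $\chi$ $\gamma$-independent sets and satisfy
\[
\Pp\big[Z\ge(1-o(1))\,T(\chi,\gamma)\big]\ge\delta .
\]
\item[(b)] For every $n$ and every function $\chi:[0,\infty)\to[1,\infty)$, there is one set of $n$ variables that, for every $\gamma\ge0$, splits into at most $\chi(\gamma)$ $\gamma$-independent sets, and that satisfies
\[
\Pp\Big[Z\ge\frac1{42}\inf_{\gamma\ge0}T(\chi(\gamma),\gamma)\Big]\ge\delta .
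\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lowlocal}
Let $1\le\chi\le n$ and $m\ge2$ be integers, let $\gamma\ge0$, and let $0<\delta\le1/11$. There is a set of $n$ variables that splits into $\chi$ sets with $\sep_m\le\gamma$ and satisfies
\[
\Pp\Big[Z\ge\frac{\min\{1,R_m\}}{3000}\Big]\ge\delta .
\]
\end{theorem}

The lower bound in \cite[Theorem 4]{LRZ} contains a factor $n\gamma$, but it does not conflict with Theorem~\ref{thm:conc}. It assumes $4n\gamma\le1$, and it multiplies $4n\gamma$ by a quantity no larger than the tail probability for independent bits.

\section{Other consequences of the Approximation Theorem}\label{sec:other}

The factor $n$ also disappears from the bound of \cite{LRZ} on suprema of Lipschitz functions. Let $\mathcal F$ be a countable class of $L$-Lipschitz functions $f:\mathbb R\to[0,B]$. For $I\subseteq[n]$, put
\[
\Phi_I(x)=\sup_{f\in\mathcal F}\sum_{i\in I}\big(f(x_i)-\E f(X_i)\big).
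\]
Given an exact $(\chi,\gamma)$-cover, let $\mathcal R=\frac1n\sum_jw_j\E_\otimes\Phi_{I_j}$, where $\E_\otimes$ integrates against the product of the marginals.

\begin{corollary}
With $r$ as in Theorem~\ref{thm:conc} and $\delta\in(0,1)$,
\[
\Pp\bigg[\frac1n\Phi_{[n]}(X)>\mathcal R+B\sqrt{\frac{\chi\log(1/\delta)}{2n}}+\frac{2Lr\gamma}\delta\bigg]<\delta .
\]
\end{corollary}

\begin{proof}
With the versions from the proof of Theorem~\ref{thm:conc},
\[
\Phi_{[n]}(X)\le\sum_jw_j\Phi_{I_j}\big((X^\star_{ij})_{i\in I_j}\big)+L\sum_jw_j\sum_{i\in I_j}|X_i-X_{ij}^\star| .
\]
The last term is nonnegative and has mean at most $2Lrn\gamma$. The bounded differences lemma \cite{McD} gives
\[
\log\E_\otimes e^{\theta(\Phi_{I_j}-\E_\otimes\Phi_{I_j})}\le\theta^2B^2|I_j|/8 .
\]
Now condition on an event of probability at least $\delta$, exactly as in that proof.
\end{proof}

\section{Application: the independent cascade model}\label{sec:app}

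Let $G$ be a graph on $[n]$. Every vertex is a seed with some fixed probability, and each direction of each edge is open with probability $\rho$. All these choices are independent. Let $X_i$ indicate that $i$ can be reached from a seed along open edges.

Conjecture 1 of \cite{LRZ} states that $\sep(I)\le C(c\rho)^d$ if the vertices of $I$ are at mutual distance at least $d\ge1$. Here $c$ is numerical, and $C$ may depend on $G$ and polynomially on $|I|$. Let $N_d$ be the largest number of self-avoiding paths with $d$ edges that start at one vertex.

\begin{lemma}\label{lem:cascade}
Every such set $I$ satisfies $\sep(I)\le(d+1)N_d\,\rho^d$.
\end{lemma}

This gives the conjectured form with $c=2$ and $C=\max_dN_d$. That constant can be large, and the following version is more useful. If the degrees are at most $\Delta$, where $\Delta\ge2$, then $N_d\le\Delta^d$. Greedy coloring splits the vertices into at most $\Delta^d$ sets with mutual distances at least $d$. By Theorem~\ref{thm:conc}, with probability at least $1-\delta$,
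\[
Z\le\inf_{d\ge1}\bigg\{\sqrt{\frac{\Delta^d\log(1/\delta)}{2n}}+\frac{(d+1)(\Delta\rho)^d}\delta\bigg\}.
\]
This tends to zero as $n\to\infty$ for every $\rho<1/\Delta$. With the same covers and estimates, \eqref{eq:oldconc} needs both $\Delta^d<n$ and $n(\Delta\rho)^d<1$ to be small, which forces $\rho<1/\Delta^2$.

\section{Appendix}

For a function $f$ on $\{\pm1\}^N$, norms refer to the uniform measure. We write $f=\sum_S\hat f(S)\xi_S$ for its Fourier expansion, where $\xi_S=\prod_{i\in S}\xi_i$, and $\bar\xi$ for the average of the signs.

\begin{proof}[Proof of Lemma~\ref{lem:test}]
If $h\ge1$, take $g=h^{-d}\xi_1\cdots\xi_d$. Assume now that $h<1$.

\emph{A polynomial at unit scale.} Let $N=80d$, and define $\phi(\xi)=\operatorname{sgn}(\bar\xi)\one\{|\bar\xi|\ge1/2\}$ on $\{\pm1\}^N$. The polynomial $W(y)=\E_y\phi=\sum_ja_jy^j$ is odd and nondecreasing on $[-1,1]$. Hoeffding's inequality gives $\|\phi\|_2^2\le2e^{-N/8}$. By Cauchy--Schwarz and Parseval,
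\begin{equation}\label{eq:coeff}
\sum_j|a_j|4^{-j}\le\sum_S|\hat\phi(S)|4^{-|S|}\le\|\phi\|_2\Big(1+\frac1{16}\Big)^{N/2}\le\sqrt2\,e^{-5d/2}\le\frac12\,4^{-d}.
\end{equation}
In particular, $\sum_{j<d}|a_j|\le1/2$. The function
\[
\phi^\star(\xi)=\phi(\xi)-\sum_{j<d}a_j\,\xi_1\cdots\xi_j+\xi_1\cdots\xi_d
\]
is therefore bounded by $5/2$ in absolute value. Its mean $Q(y)=\E_y\phi^\star=W(y)-\sum_{j<d}a_jy^j+y^d$ is odd. By \eqref{eq:coeff},
\[
\Big|\sum_{j\ge d}a_jy^j\Big|\le\frac{y^d}2\quad\text{for }0\le y\le\tfrac14,\qquad
\Big|\sum_{j<d}a_jy^j\Big|\le\frac{y^d}2\quad\text{for }\tfrac14\le y\le1 .
\]
Since $W\ge0$ and $Q\le5/2$ on $[0,1]$, we conclude that
\begin{equation}\label{eq:Q}
\tfrac12y^d\le Q(y)\le\tfrac52(4y)^d\qquad(0\le y\le1).
\end{equation}
For $y\ge3/4$, Hoeffding's inequality also gives
\begin{equation}\label{eq:Qlarge}
Q(y)\ge W(y)\ge1-2e^{-N/32}\ge\tfrac12 .
\end{equation}

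\emph{Change of scale.} Let $s$ be the least odd integer with $s\ge h^{-2}$, so that $s\le3h^{-2}$. Let $M(x)$ be the expectation under $\E_x$ of the majority of $s$ signs. Its derivative is a positive multiple of $(1-x^2)^{(s-1)/2}$, and $M'(0)=\E_0|\xi_1+\dots+\xi_s|\le\sqrt s$. Thus $M$ is odd, and it is increasing and concave on $[0,1]$. We have $M(1)=1$ and $M(x)\ge1-2e^{-sx^2/2}$, so $M(\min\{1,3/\sqrt s\})\ge3/4$. Concavity gives
\begin{equation}\label{eq:M}
\min\Big\{\frac34,\frac x{4h}\Big\}\le M(x)\le\frac{2x}h\qquad(0\le x\le1).
\end{equation}
Define $g$ by applying $\phi^\star$ to the majorities of $N$ disjoint groups of $s$ signs. This uses $Ns\le240d/h^2<m$ signs. Then $q=Q\circ M$, and the claim follows from \eqref{eq:Q}--\eqref{eq:M}.
\end{proof}

The lower bounds use two simple facts. Adding constant variables to a set $I$ leaves $|I|\sep(I)$ and $|I|\sep_m(I)$ unchanged. Also, $\alpha(\one_E|Y)\le\Pp[E]$ for every event $E$ and every $Y$. Variables that a construction does not specify are zero.

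\begin{proof}[Proof of Theorem~\ref{thm:lowapprox}]
The upper bounds follow from Theorem~\ref{thm:approx}. Put $s=k\lambda$.

Suppose first that $s>1/2$. Let $u=2\lfloor s\rfloor+2\le k$ and $\theta=\min\{1/8,\gamma/(3\lambda)\}$. Take $X_1=\dots=X_u=\one_E$ with $\Pp[E]=\theta$. Then $k\sep\le(u-1)\theta\le3s\theta\le k\gamma$. In any independent version, the number $N$ of ones is binomial with parameters $u$ and $\theta$. For $v=\lfloor s\rfloor+2$,
\[
\Pp[N\ge v]\le\binom u2\theta^2\Big/\binom v2\le4\theta^2\le\theta/2 .
\]
On $E\cap\{N<v\}$, the total distance is $u-N\ge\lfloor s\rfloor+1>s$. Hence $\Psi_k\ge\theta/2=\min\{1/16,\gamma/(6\lambda)\}$.

Suppose next that $s\le1/2$. Choose a power of two $N$ with $1/(2s)<N\le1/s$. Let $H$ be a Hadamard matrix of order $N/2$, and let
\[
K=H\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
This matrix has entries $\pm1$, zero row and column sums, and operator norm $\sqrt{2N}$. Index its rows and columns by the points $0,\frac1{N-1},\dots,1$. With $\theta=\min\{1,k\gamma\sqrt{8N}\}$, define
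\[
\Pp[X_1=x,X_2=y]=N^{-2}(1+\theta K_{xy}).
\]
Both marginals are uniform. For sets $A,B$ of grid points,
\[
|\one_A^\top K\one_B|=|(\one_A-\tfrac12)^\top K(\one_B-\tfrac12)|\le\sqrt{2N}\,N/4 .
\]
Thus $k\sep\le\theta/\sqrt{8N}\le k\gamma$. The law of $(X_1,X_2)$ is at total variation distance $\theta/2$ from the product law, and distinct grid points are more than $s$ apart. Hence $\Psi_k\ge\theta/2\ge\min\{1/2,\gamma\sqrt{k/\lambda}\}$.

For the limit, fix $\lambda'\in(\lambda,1/2)$. Let $u=\lceil2\lambda'k\rceil$ and $\theta=\min\{1,2\gamma/\lambda'\}$. With probability $\theta$, let $X_1,\dots,X_u$ equal one common fair bit. Otherwise let them be independent fair bits. Then $k\sep\le(u-1)\theta/4\le k\gamma$. On the first event, the total distance to an independent version with $N$ ones is at least $\min\{N,u-N\}$. By the law of large numbers, this minimum exceeds $k\lambda$ with probability $1-o(1)$. So $\liminf_k\Psi_k\ge\theta$, and we let $\lambda'\downarrow\lambda$.
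\end{proof}

In the next two proofs $\ell=\log(1/\delta)\ge\log11>2$. We need a standard estimate. The centered mean $Z_k$ of $k$ independent fair bits satisfies
\begin{equation}\label{eq:anti}
\Pp\Big[Z_k\ge\frac1{13}\min\{1,\sqrt{\ell/k}\}\Big]\ge\delta .
\end{equation}
To see this, let $u=\min\{k,\lfloor\ell/\log11\rfloor\}\ge\min\{k,\ell/5\}$, and split the bits into $u$ groups of size at least $k/(2u)$. By the Paley--Zygmund inequality and symmetry, a sum of $v$ fair signs is at least $\sqrt v/2$ with probability at least $3/32>1/11$. This happens in all groups with probability at least $11^{-u}\ge\delta$. In that case $Z_k\ge\sqrt{u/(32k)}$, which proves \eqref{eq:anti}.

\begin{proof}[Proof of Theorem~\ref{thm:lowconc}]
(a) Let $k=\lfloor n/\chi\rfloor$, $b=\min\{1,\gamma/\delta\}$ and $u=\lfloor kb\rfloor$. Take $k-u$ independent fair bits. Let $z\ge0$ be the largest number such that their centered sum is at least $z$ with probability at least $\delta$. Using extra randomness, choose an event $E$ of probability $\delta$ on which this happens. Append $u$ copies of $\one_E$. The resulting block has separation at most $u\delta/k\le\gamma$. We use $\chi$ identical copies of it and add the remaining zero variables to one of them. On $E$,
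\[
Z\ge\frac\chi n\big(z+(1-\delta)u\big).
\]
We have $\ell\to\infty$, $\ell=o(k)$ and $k\chi/n\to1$. By passing to subsequences, it suffices to consider two cases. If $b\to0$, the moderate deviation principle for the binomial law gives $z=(1+o(1))\sqrt{k\ell/2}$, and $u\ge kb-1$. If $b$ is bounded away from zero, then $T(\chi,\gamma)=(1+o(1))b$, and $z\ge0$ suffices. The claim follows in both cases.

(b) Let $T>0$ be the infimum in the statement, and let $k=\lceil2\ell/T^2\rceil\le\frac52\ell/T^2$. If $k>n$, then by \eqref{eq:anti} we can take $n$ independent fair bits. Assume that $k\le n$, and let $L=\lfloor n/k\rfloor$.

Let $U$ be the uniform law on $\{0,1\}^k$. By \eqref{eq:anti}, the set $A=\{Z_k\ge T/21\}$ satisfies $U(A)\ge\delta$. Therefore $U=\delta Q_1+(1-\delta)Q_0$, where $Q_1=U(\cdot|A)$ and $Q_0$ is a probability measure. Draw a bit $\Theta$ with mean $\delta$. Given $\Theta$, draw $L$ independent blocks from $Q_\Theta$. Since $Lk\ge n/2$, we have $Z\ge T/42$ on $\{\Theta=1\}$.

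Suppose that $\gamma<\delta T/2$. The definition of $T$ then gives $\chi(\gamma)\ge nT^2/(2\ell)\ge L$. Each block has law $U$, so the blocks, with the zero variables added to one of them, form the required partition.

For the other thresholds it suffices to show that $\sep(\nA)\le\delta T/2$. Order the variables block by block. For a variable $X_i$ in a block, let
\[
\beta_i=\Pp[X_i=1\,|\,\Theta,X_1,\dots,X_{i-1}]-\tfrac12 .
\]
This depends only on $\Theta$ and the earlier variables of the same block. Given those earlier variables, it has mean zero, because the block has law $U$. Hence the events $\{\Theta=0\}$ and $\{\Theta=1\}$ contribute equally to $\E|\beta_i|$, and
\[
\alpha(X_i|X_1,\dots,X_{i-1})\le\tfrac12\E|\beta_i|=\delta\,\E\big[|\beta_i|\,\big|\,\Theta=1\big].
\]
By Pinsker's inequality and the chain rule for relative entropy, the sum of $\E[\beta_i^2|\Theta=1]$ over one block is at most $\mathrm{KL}(Q_1\|U)/2\le\ell/2$. Cauchy--Schwarz now gives $\sep(\nA)\le\delta\sqrt{\ell/(2k)}\le\delta T/2$.
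\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowlocal}]
Let $k=\lfloor n/\chi\rfloor$ and $b=\gamma/\delta$. For even $p\ge2$, put
\[
A_p=\sqrt{p/k}\;\delta^{-1/p},\qquad B_p=b^{1/p}(p/m)^{\frac{p-1}{2p}}.
\]
Let $R=\min\{1,b+\min_{p\le m}(A_p+B_p)\}$, so that $R\ge\min\{1,R_m\}$, and let $t=R/40$. We construct $k$ variables with $\sep_m\le\gamma$ whose centered mean is at least $R/1500$ with probability at least $\delta$. Since $k\chi\ge n/2$, taking $\chi$ identical copies then proves the theorem.

\emph{Two easy cases.} If $kt^2\le8\ell$, independent fair bits work by \eqref{eq:anti}. If $kt^2>8\ell$ and $b\ge R/4$, take $\lfloor kR/4\rfloor\ge kR/8$ copies of the indicator of an event of probability $\delta$. The separation of the $k$ variables is then at most $\delta R/4\le\gamma$. On that event, their centered mean is at least $(1-\delta)R/8$.

From now on $kt^2>8\ell$ and $b<R/4$. Let $p$ be the least positive even integer with $A_p<R/4$ or $p>m$. The least even $p_0\ge\ell$ satisfies $p_0\le2\ell$ and $A_{p_0}\le e\sqrt{2\ell/k}<R/4$. Therefore
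\begin{equation}\label{eq:p}
p\le2\ell<kt^2/4 .
\end{equation}

\emph{The distribution.} Let $P_x$ be the law of $k$ independent signs with mean $x$, and let $\nu=2\delta(P_t+P_{-t})$. Hoeffding's inequality gives
\begin{equation}\label{eq:nu}
\nu(\bar\xi\ge t/2)\ge2\delta(1-e^{-kt^2/8})\ge\delta .
\end{equation}
We complete $\nu$ to a $(p-1)$-wise uniform probability measure. Put $u=p-2$ and
\[
\eta=4\delta(5t)^u(k/u)^{u/2},
\]
with $\eta=4\delta$ if $u=0$. If $u\ge2$, the minimality of $p$ gives $A_u\ge R/4=10t$, so $\eta=4(5t/A_u)^u\le1$. Thus $\eta\le1$ in all cases.

A polynomial $f$ of degree at most $u$ on the cube satisfies Bonami's inequality $\|f\|_4\le3^{u/2}\|f\|_2$ \cite[Chapter 9]{OD}. By H\"older's inequality, $\|f\|_2\le3^u\|f\|_1$. For $u\ge2$, we use $kt^2\ge u$ and $3\sqrt e\le5$ to get
\[
\Big|\int f\,d\nu\Big|\le4\delta\Big(\sum_{j\le u}\frac{(kt^2)^j}{j!}\Big)^{1/2}\|f\|_2
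\le4\delta\Big(\frac{ekt^2}u\Big)^{u/2}3^u\|f\|_1\le\eta\|f\|_1 .
\]
The resulting bound also holds for $u=0$. By the Hahn--Banach theorem, there is a function $\psi$ with $\|\psi\|_\infty\le\eta$ and $\int f\psi\,dP_0=\int f\,d\nu$ for all such $f$. By averaging, we may take $\psi$ invariant under permutations and under $\xi\mapsto-\xi$. Then
\[
P=\nu+(1-\psi)P_0
\]
is a probability measure with $P\ge\nu$. For $|S|=j\ge1$, write $c_j=\int\xi_S\,dP$ and $\psi_j=\hat\psi(S)$. We have
\[
|c_j|\le4\delta t^j+|\psi_j| .
\]
Moreover, $c_j=0$ for $j\le u$ and for all odd $j$, hence for all $1\le j<p$. Draw $\xi$ from $P$, and put $X_i=(1+\xi_i)/2$. By \eqref{eq:nu}, the centered mean of these fair bits is at least $t/4$ with probability at least $\delta$.

\emph{The local separation.} If $p>m$, the bits are $m$-wise independent and we are done. Otherwise $A_p<R/4$, and so $B_p>R/2$. Put $h=\sqrt{p/m}$. Since $B_p=b^{1/p}h^{1-1/p}$ and $b<R/4$, we have $h>R/2=20t$. With \eqref{eq:p}, this gives $m=p/h^2\le k/2$.

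Let $i\notin J$ and $|J|<m$. Expanding the indicator of an event $E\in\sigma(\xi_J)$ in its Fourier series gives
\begin{equation}\label{eq:fourier}
\alpha(X_i|X_J)=\frac12\sup_E\Big|\int\xi_i\one_E\,dP\Big|\le\frac12\bigg(\sum_{j=p}^m\binom{m-1}{j-1}c_j^2\bigg)^{1/2}.
\end{equation}
We estimate the two contributions to $c_j$ separately. Since $mt^2/p=t^2/h^2\le1/2$ and $(p-1)!\ge(p/e)^{p-1}$,
\[
4\delta\bigg(\sum_{j=p}^m\binom{m-1}{j-1}t^{2j}\bigg)^{1/2}
\le4\delta\bigg(\frac{2t^2(mt^2)^{p-1}}{(p-1)!}\bigg)^{1/2}\le3\cdot2^p\,\delta\,t^ph^{1-p}.
\]
For the second contribution, $m\le k/2$ implies that, for $p\le j\le m$,
\[
\binom{m-1}{j-1}\Big/\binom kj\le\frac jm\Big(\frac mk\Big)^j\le h^2\Big(\frac mk\Big)^p .
\]
Parseval's identity gives $\sum_j\binom kj\psi_j^2\le\eta^2$. Hence
\[
\bigg(\sum_{j=p}^m\binom{m-1}{j-1}\psi_j^2\bigg)^{1/2}\le\eta\Big(\frac pk\Big)^{p/2}h^{1-p}\le e\,5^{p-2}\,\delta\,t^ph^{1-p}.
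\]
The last step uses \eqref{eq:p} and, for $u\ge2$, the inequality $(p/u)^{u/2}\le e$. We insert both estimates into \eqref{eq:fourier} and use $5t<B_p$:
\[
\alpha(X_i|X_J)\le\delta(5t)^ph^{1-p}\le\delta B_p^p\,h^{1-p}=\delta b=\gamma .
\]
Thus $\sep_m\le\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cascade}]
Fix $i\in I$ and $J\subseteq I\setminus\{i\}$. Let $\omega_v$ record whether $v$ is a seed and which edges into $v$ are open. These records are independent. Let $C_i$ and $C_J$ be the sets of vertices from which $i$ and $J$, respectively, can be reached along open edges.

The event $\{C_J=A\}$ is determined by $(\omega_v)_{v\in A}$, and on this event so is $X_J$. Replace the records in $C_J$ by fresh copies. The new configuration has the original law and is independent of $X_J$. If $C_i\cap C_J=\emptyset$, the value at $i$ does not change. Hence
\[
\alpha(X_i|X_J)\le\Pp[C_i\cap C_J\ne\emptyset].
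\]
If the two sets meet, there are a self-avoiding path from $i$ to $J$ and a vertex on it such that all edges of the path are open in the direction away from that vertex. The path has at least $d$ edges. There are at most $N_d$ choices for its first $d$ edges, and at most $d+1$ choices for their directions. Each choice is open with probability $\rho^d$. A union bound completes the proof.
\end{proof}

\end{document}
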